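# The Value of Weak Side Information in Data-Driven Optimization: From No-Free-Lunch to Sharp First-Order Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lam and Wang (2026) showed that a linear perturbation of the empirical optimization (EO) solution lowers the leading term of the excess risk when a moment equation holds exactly and a covariance matrix $A$ is nonzero. We replace the equation by the knowledge that the moments lie in an arbitrary set, and the perturbation by an arbitrary procedure. Measuring information by the Hausdorff codimension $\varepsilon$ of the set, we ask for the largest first-order gain it can deliver. This gain is positive exactly when $\varepsilon>0$ and $A\ne0$, and at integer $\varepsilon$ it is a sum of eigenvalues. As $\varepsilon\to0$, it is governed by the rank of $A$. In rank one it is the fraction $(1+o(1))(\log 2)^2\varepsilon^2\log(1/\varepsilon)$ of the gain from exact information. In rank two its order is $\varepsilon\log\log(1/\varepsilon)/\log(1/\varepsilon)$, and in higher rank its order is $\varepsilon$. We also identify the optimal locally uniform gain for every given set.

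## 1. Introduction

Our subject is the stochastic program
$$\min_{\theta\in\Theta}\ Z_P(\theta):=\mathbb E_P[\ell(\theta;\xi)],$$
where $\Theta\subseteq\mathbb R^p$ is closed and convex and $P$ is seen through an i.i.d. sample $\xi_1,\dots,\xi_n$. The EO solution $\hat\theta_{EO}$ minimizes the sample average of the cost. In regular problems its expected excess risk is $C_{EO}/n+o(1/n)$, and a competitor improves at first order if it lowers this constant.

Lam and Wang (2026, Theorem 1) decide when this happens for the perturbations
$$\hat\theta_{H,M}=\Pi_\Theta(\hat\theta_{EO}+H\bar M),\qquad \bar M=\frac1n\sum_{i=1}^nM(\hat\theta_{EO};\xi_i)\in\mathbb R^k.$$
Some matrix $H$ improves on EO if the population value $m_P$ of $\bar M$ is zero (*correctness*) and the asymptotic covariance $A_P$ of $\hat\theta_{EO}$ and $\bar M$ is nonzero (*non-orthogonality*). None does at first order if $A_P=0$, and an improving $H$ must satisfy $Hm_P=0$.

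This no-free-lunch theorem concerns one family of procedures, and it treats information as an exact equation. We ask a quantitative question: *if one knows only that $m_P$ lies in a set $S$, how much can any procedure gain?*

**Our Contributions.**

*1. Sharp Value of Side Information.* Theorem 1 bounds the gain of every procedure in terms of the codimension of $S$. The bound is exact at integer codimensions. For small codimension we determine the optimal order in every rank of $A_P$, and the optimal constant in rank one. Thus correctness can be weakened to suitable information of arbitrarily small positive codimension, and the rank of the non-orthogonality matrix sets its value.

*2. Optimal Use of a Given Set.* Theorem 2 identifies the best locally uniform gain for every $S$, with no regularity condition on $S$. Bounded nonlinear perturbations of EO approach it. Taking $S$ to be a point or a line recovers the first-order conditions of Lam and Wang, now against all procedures.

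### 1.1 Other Related Literature

**Comparisons with EO.** Lam (2021) shows that EO cannot be beaten at first order by a broad class of regularized and robust methods. Gotoh et al. (2021) and Anderson and Philpott (2022) study the smaller gains that remain. Duchi and Ruan (2021) establish local minimax bounds, and Yang and Yuan (2026) study local minimax risk in linear problems. The efficiency bound under exact moment equations is classical (Chamberlain 1987). Hansen (2016), Armstrong et al. (2023) and Kline (2026) allow a restriction to be locally misspecified.

**Superefficiency and Restricted Means.** Le Cam (1953) showed that superefficiency occurs only on null sets, and Vovk (2009) proved countability under a stronger tail criterion. Marchand and Strawderman (2012) give conditions under which a restriction leaves the minimax risk unchanged. The closest quantitative work is Wu and Verdú (2011), who relate small-noise Bayes risk to the information dimension of the prior. Theorem 1(a) adapts their entropy argument. That argument does not give the right order in ranks one and two. To our knowledge, Theorem 1(b)–(d) is new.

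**Borrowed Tools.** We use Brown's (1971) identity, Bickel's (1981) cosine prior and Le Cam's limit experiments (van der Vaart 1998). Our band-limited test functions follow Logan (1983), and our use of Gaussian lattice measures follows Micciancio and Regev (2007). The capacity scaling is that of Rauch and Taylor (1975). Our slicing step is an elementary form of Furstenberg's (2008) dimension conservation.

Section 2 sets up the comparison, Sections 3 and 4 state the results, and Section 5 discusses their limits. Proofs are in the appendices.

**Notation.** $\Pi_\Theta$ is the projection onto $\Theta$, $\|u\|_I^2=u^\top Iu$, and $\mathrm{Id}$ is the identity. $\mathbb B(x,t)$ is a closed ball and $d_F$ is the distance to $F$. We write $|F|$ for Lebesgue measure and $\dim_H$ for Hausdorff dimension. Logarithms are natural. Positive constants $c,C$ may change between lines.

## 2. First-Order Gains and Comparison Framework

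Let $\mathcal P$ be a metric space of distributions. For $P\in\mathcal P$, suppose that $Z_P$ is finite and has a unique minimizer $\theta_P\in\operatorname{int}\Theta$, with Hessian $I_P\succ0$. Put
$$R_P=Z_P-Z_P(\theta_P),\qquad m_P=\mathbb E_PM(\theta_P;\xi),\qquad \mathrm{IF}_P=-I_P^{-1}\nabla_\theta\ell(\theta_P;\cdot),$$
$$\widetilde M_P=M(\theta_P;\cdot)-m_P+\nabla_\theta\mathbb E_P[M(\theta;\xi)]\big|_{\theta_P}\,\mathrm{IF}_P.$$
Let $\Sigma_P=\operatorname{Var}(\mathrm{IF}_P)$, $A_P=\operatorname{Cov}(\mathrm{IF}_P,\widetilde M_P)$ and $B_P=\operatorname{Var}(\widetilde M_P)$. In the notation of Lam and Wang, $A_P=\Sigma_0\nabla_\theta\mu_M(\theta^*)^\top+\Gamma$. We drop the subscript $P$ when it is clear.

A *procedure* is any sequence of measurable decisions $\hat\theta_n\in\Theta$. Side information is a set $S\subseteq\mathbb R^k$, and $\mathcal P_S=\{P\in\mathcal P:m_P\in S\}$.

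**Definition 1 (Gains).** Let $D_n(P)=n\,\mathbb E_P[R_P(\hat\theta_{EO})-R_P(\hat\theta_n)]$. The *pointwise* and *uniform gains* at $P_0\in\mathcal P_S$ are, respectively,
$$\liminf_{P\to P_0}\ \liminf_{n\to\infty}D_n(P)\qquad\text{and}\qquad\liminf_{(n,P)\to(\infty,P_0)}D_n(P),$$
where $P$ ranges over $\mathcal P_S$ and may equal $P_0$.

The uniform gain is at most the pointwise gain. A positive pointwise gain lowers the leading constant at every nearby distribution consistent with $S$.

**Assumption 1 (Locally Uniform Regularity).** The quantities $\theta_P,m_P,I_P,\Sigma_P,A_P,B_P$ are continuous in $P$, and $B_P\succ0$. Whenever $n_l\to\infty$ and $P_l\to P$:

(i) Under $P_l^{n_l}$, the vector $\sqrt{n_l}(\hat\theta_{EO}-\theta_{P_l},\bar M-m_{P_l})$ converges in law to a centered Gaussian $(U,W)$ with the covariance of $(\mathrm{IF}_P,\widetilde M_P)$. Also $n_l\|\hat\theta_{EO}-\theta_{P_l}\|^2$ is uniformly integrable.

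(ii) If $u_l\to0$, then $R_{P_l}(\theta_{P_l}+u_l)=\frac12\|u_l\|_{I_P}^2+o(\|u_l\|^2)$. For large $l$ and all $\theta\in\Theta$,
$$c\min\{1,\|\theta-\theta_{P_l}\|^2\}\le R_{P_l}(\theta)\le C\|\theta-\theta_{P_l}\|^2.$$

Along such sequences, $n_l\mathbb ER_{P_l}(\hat\theta_{EO})\to C_{EO}(P):=\frac12\operatorname{tr}(I_P\Sigma_P)$. The next assumption says that $\mathcal P$ hides no further information. It is needed only for upper bounds on the gain.

**Assumption 2 (Nonparametric Class).** For each $P\in\mathcal P$ there is a separable Banach space $\mathcal H$ of bounded mean-zero functions, dense in $L_0^2(P)$, whose norm dominates the supremum norm. The map $\gamma\mapsto P_\gamma=(1+\gamma)P$ sends a neighborhood of $0$ continuously into $\mathcal P$. There, $\gamma\mapsto(\theta_{P_\gamma},m_{P_\gamma})$ is $C^1$, with derivative $\gamma'\mapsto\int(\mathrm{IF}_{P_\gamma},\widetilde M_{P_\gamma})\gamma'\,dP$.

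**Example 1 (Smooth Costs).** Let $\Theta$ be compact and the sample space Polish. Let $\ell$ be uniformly strongly convex, and let $\ell$, $M$ and their first three $\theta$-derivatives be bounded. Take all $P$ with $\theta_P$ interior and $B_P\succ0$, under total variation. Assumption 1 follows from Taylor expansion, Lindeberg's theorem and the bound $\|\hat\theta_{EO}-\theta_P\|\le C\|n^{-1}\sum_i\nabla_\theta\ell(\theta_P;\xi_i)\|$. Assumption 2 follows from the implicit function theorem, with $\mathcal H$ the closed span of the centered indicators of a countable generating algebra.

## 3. Arbitrary Procedures: Improvement Characterization and Sharp Rates

**Definition 2 (Amount and Value of Information).** The codimension of $S$ at $s\in S$ is
$$\operatorname{codim}(S,s)=k-\lim_{\delta\downarrow0}\dim_H\big(S\cap\mathbb B(s,\delta)\big).$$
Given $P_0$, let $\Delta^*(\varepsilon)$ be the supremum of the pointwise gain at $P_0$ over all procedures and all $S\ni m_{P_0}$ with $\operatorname{codim}(S,m_{P_0})\le\varepsilon$.

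For example, $j$ independent smooth equations have codimension $j$.

**Theorem 1 (Value of Side Information).** *Suppose Assumptions 1 and 2 hold. Let $\lambda_1\ge\dots\ge\lambda_k\ge0$ be the eigenvalues of $\frac12B^{-1}A^\top IA$ at $P_0$. Exactly $r=\operatorname{rank}A$ of them are positive.*

*(a) For $0\le\varepsilon\le k$,*
$$\Delta^*(\varepsilon)\le\Lambda(\varepsilon):=\sum_{i=1}^k\lambda_i\min\{1,(\varepsilon-i+1)_+\},$$
*with equality when $\varepsilon$ is an integer.*

*(b) If $r=1$, then as $\varepsilon\downarrow0$,*
$$\Delta^*(\varepsilon)=(1+o(1))\,\lambda_1(\log2)^2\,\varepsilon^2\log(1/\varepsilon).$$

*(c) If $r=2$, then for $0<\varepsilon<\varepsilon_0$,*
$$c\lambda_2\,\frac{\varepsilon\log\log(1/\varepsilon)}{\log(1/\varepsilon)}\le\Delta^*(\varepsilon)\le C\lambda_1\,\frac{\varepsilon\log\log(1/\varepsilon)}{\log(1/\varepsilon)}.$$

*(d) If $r\ge3$, then $c\lambda_3\varepsilon\le\Delta^*(\varepsilon)\le\lambda_1\varepsilon$ for $0<\varepsilon<\varepsilon_0$.*

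*The constants $c,C,\varepsilon_0$ are absolute, and all lower bounds also hold for uniform gains. In particular, $\Delta^*(\varepsilon)>0$ if and only if $\varepsilon>0$ and $A\ne0$.*

We explain where the three regimes come from. Let $W\sim N(0,B)$ have density $\varphi$. Perturbing EO by $n^{-1/2}g(\sqrt n\bar M)$ has, at $y=\sqrt n\,m_P$, the limiting gain
$$\mathcal D(g;y)=\tfrac12\mathbb E\big[\|AB^{-1}W\|_I^2-\|AB^{-1}W+g(y+W)\|_I^2\big].$$
For a finite measure $\mu$ and $f=\mu*\varphi$, completing the square gives
$$\int\mathcal D(g;y)\,\mu(dy)=\int\big(g^\top IA\nabla f-\tfrac12\|g\|_I^2f\big)\le\mathcal J(\mu):=\frac12\int\frac{\|A\nabla f\|_I^2}{f},\tag{1}$$
with equality at $g_\mu=A\nabla\log f$. So the gain is limited by the least Fisher information of a smoothed prior on $\sqrt nS$.

Holes in $\sqrt nS$ force $\sqrt f$ to be small, and this minimization resembles a Dirichlet eigenvalue problem in $\mathbb R^r$. Codimension $\varepsilon$ pays for holes of size $h$ at spacing $L$, where $(h/L)^r\approx\varepsilon$. The eigenvalue has order $L^{-2}$, $L^{-2}/\log L$ and $L^{-3}$ for $r=1,2,3$. Gaussian noise weakens a small hole by a factor $e^{-c/h^2}$. The smallest effective holes therefore have $h^{-2}$ of order $\log L$, $\log\log L$ and $1$, which yields (b)–(d).

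### 3.1 Implications for Perturbed EO and Superefficiency

Under correct side information, the optimal matrix $H^*=-AB^{-1}$ of Lam and Wang gains $\Lambda(k)$, so no procedure does better. At $\varepsilon=0$, part (a) extends their no-free-lunch conclusion to all procedures and all sets of full local dimension.

For $0<\varepsilon<1$, linear perturbations gain nothing. A fixed $H$ must annihilate $S$ near $m_{P_0}$, and such a set lies in no hyperplane. Parts (b)–(d) show that nonlinear perturbations can still improve at first order.

**Example 2 (Mean Estimation).** Let $\xi$ be Bernoulli, $\ell=(\theta-\xi)^2$ and $M=\xi$, so that $\lambda_1=C_{EO}$. On a set of means of local dimension $1-\varepsilon$, the largest possible relative reduction of the asymptotic mean squared error is $(1+o(1))(\log2)^2\varepsilon^2\log(1/\varepsilon)$. Symmetric Cantor sets attain it. This is a sharp quantitative form of Le Cam's null-set theorem.

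## 4. Maximizing First-Order Improvements for a Given Set

For bounded $F\subset\mathbb R^k$, let $\mathcal J_*(F)$ be the infimum of $\mathcal J(\mu)$ over probability measures on $\bar F$, with $\mathcal J_*(\emptyset)=\infty$. For $P\in\mathcal P_S$, put $S_\delta=S\cap\mathbb B(m_P,\delta)$ and
$$G(P,S)=\lim_{\delta\downarrow0}\ \liminf_{\sigma\downarrow0}\ \mathcal J_*(S_\delta/\sigma),$$
with $I,A,B$ evaluated at $P$.

**Theorem 2 (Optimal Gain).** *Suppose Assumptions 1 and 2 hold. For every $S\ni m_{P_0}$, the supremum of the uniform gain at $P_0$ over all procedures is $G(P_0,S)$. It is approached by procedures*
$$\hat\theta_n=\Pi_\Theta\big(\hat\theta_{EO}+n^{-1/2}g_n(\sqrt n\,\bar M)\big),\tag{2}$$
*where the $g_n$ are uniformly bounded and uniformly Lipschitz.*

Unlike $\hat\theta_{H,M}$, these procedures remain root-$n$ consistent when the side information is false.

**Corollary 1 (Convex Side Information).** *Let $S$ be convex, and let the columns of $N$ be a basis of the normal space of its affine hull. Then*
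$$G(P_0,S)=\tfrac12\operatorname{tr}\big(IAN(N^\top BN)^{-1}N^\top A^\top\big).$$

For $S=\{0\}$, this is positive exactly when $A\ne0$. For $S=\mathbb Rm$ with $m=m_{P_0}\ne0$, it is positive exactly when $A(\mathrm{Id}-mm^\top/\|m\|^2)\ne0$. These are the two non-orthogonality conditions in Theorem 1 of Lam and Wang.

## 5. Further Discussions

**Scope.** Our regularity conditions are locally uniform and include $B\succ0$, so they are stronger than the fixed-distribution conditions of Lam and Wang. Some class of distributions is unavoidable when all procedures compete, since at one distribution the constant decision $\theta_P$ wins. Like $H^*$, the rules (2) are tuned to $(I,A,B)$ at $P_0$. We make no claims about second-order terms or computational cost.

**Open Questions.** We have not determined the constants in ranks two and higher, or the exact value of $\Delta^*(\varepsilon)$ at a general fractional $\varepsilon$.

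# Appendices

## A. Proofs and Additional Details in Section 3

### A.1 Helper Lemmas

We have $g_\mu(x)=AB^{-1}(\mathbb E_\mu[y\mid y+W=x]-x)$, and the Jacobian of the posterior mean is the posterior covariance times $B^{-1}$. So if $\mu$ is supported in $\mathbb B(z,L)$,
$$\|g_\mu(x)\|\le C(L+\|x-z\|),\qquad\operatorname{Lip}(g_\mu)\le C(1+L^2).\tag{3}$$
By dominated convergence, $\mathcal J$ is weakly continuous on priors on a fixed compact set. It is also translation invariant.

**Lemma 1 (Minimax Rule).** *For nonempty bounded $F$, some prior $\mu$ on $\bar F$ has $\mathcal D(g_\mu;y)\ge\mathcal J_*(F)$ for all $y\in\bar F$.*

*Proof.* Let $\mu$ minimize $\mathcal J$, and put $\mu_t=(1-t)\mu+t\delta_y$. By (1),
$$\mathcal J(\mu)\le\mathcal J(\mu_t)\le(1-t)\mathcal J(\mu)+t\mathcal D(g_{\mu_t};y).$$
Hence $\mathcal D(g_{\mu_t};y)\ge\mathcal J(\mu)$. Let $t\downarrow0$, using (3). $\square$

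**Lemma 2 (Gluing).** *For each $\eta>0$ there is $K$ such that every nonempty bounded $F$ admits a rule $g$ with $\|g\|_\infty+\operatorname{Lip}(g)\le K$ and*
$$\mathcal D(g;y)\ge\inf_z\mathcal J_*(F\cap\mathbb B(z,K))-\eta\ \ge\ \mathcal J_*(F)-\eta,\qquad y\in\bar F.$$
*By (1), it follows that $\inf_z\mathcal J_*(F\cap\mathbb B(z,K))\le\mathcal J_*(F)+\eta$.*

*Proof.* Fix $L\ge1$. For $z\in L\mathbb Z^k$ let $\chi_z(x)=\prod_i(1-|x_i-z_i|/L)_+$; these form a partition of unity. Let $g_z$ be the rule of Lemma 1 for $F_z=F\cap\mathbb B(z,2\sqrt kL)$, or zero if $F_z=\emptyset$. By (3), $g=\sum_z\chi_zg_z$ is bounded and Lipschitz, with constants independent of $F$.

Fix $y\in F$ and put $\tilde g=\sum_z\chi_z(y)g_z$. Concavity gives $\mathcal D(\tilde g;y)\ge\inf_z\mathcal J_*(F_z)$.

On $\{\|W\|\le\sqrt L\}$, boundedly many $z$ contribute to $(g-\tilde g)(y+W)$, each with a coefficient $O(L^{-1/2})$. Each has $y\in F_z$, so $\mathcal D(g_z;y)\ge0$, which forces $\mathbb E\|g_z(y+W)\|^2\le C$. On the complement, (3) bounds both rules by $C(L+\|W\|)$. Thus $\mathbb E\|(g-\tilde g)(y+W)\|^2\le C/L$, and $\mathcal D(g;y)\ge\mathcal D(\tilde g;y)-CL^{-1/2}$.

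Take $L$ large and then $K\ge2\sqrt kL$ large. The bound extends to $\bar F$ by continuity. $\square$

**Lemma 3 (Attainability).** *Under Assumption 1, for each $\eta>0$ some procedure (2) has uniform gain at least $G(P_0,S)-2\eta$.*

*Proof.* Choose $\delta$ so that $\mathcal J_*(\sqrt nS_\delta)\ge G-\eta$ for large $n$. Let $g_n$ be the rule of Lemma 2 for $\sqrt nS_\delta$.

Let $n_l\to\infty$ and $P_l\to P_0$ in $\mathcal P_S$. Along a subsequence, $g_{n_l}(\sqrt{n_l}m_{P_l}+\cdot)$ converges locally uniformly to some $\tilde g$, and $\mathcal D(\tilde g;0)\ge G-2\eta$. The projection in (2) is nonexpansive, and it is inactive with probability tending to one. So Assumption 1 gives
$$D_{n_l}(P_l)\to\tfrac12\mathbb E\big[\|U\|_I^2-\|U+\tilde g(W)\|_I^2\big].$$
This equals $\mathcal D(\tilde g;0)$, because $U-AB^{-1}W$ is independent of $W$. $\square$

For the converse, apply Assumption 2 at $P_0$. Since $B\succ0$ and $\mathcal H$ is dense, $\gamma\mapsto m_{P_\gamma}$ has a surjective derivative at $0$. The inverse function theorem gives $C^1$ coordinates $(s,w)\in\mathcal U\times\mathcal W$ near $\gamma=0$ with $m_{P_{s,w}}=s$. Here $\mathcal U$ is an open neighborhood of $m_{P_0}$, and $\mathcal W$ is an open ball in a separable Banach space. We may assume $\|\gamma\|_\infty\le1/2$ on this chart.

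**Lemma 4 (Converse).** *Let $(s',w')\in\mathcal U\times\mathcal W$, $P'=P_{s',w'}$ and $S\ni s'$. Every procedure has $\liminf D_n(P_{s,w})\le G(P',S)$ as $n\to\infty$ and $(s,w)\to(s',w')$ with $s\in S$.*

*Proof.* All population quantities below refer to $P'$. Fix $\eta>0$.

*Step 1: a finite prior.* By Lemma 2 there are $\delta_l,\sigma_l\to0$, centers $z_l$, and priors on the closure of $(S_{\delta_l}/\sigma_l)\cap\mathbb B(z_l,K)$ with $\mathcal J\le G+3\eta$. Translate them by $-z_l$, pass to a weak limit, and approximate the limit on its support. This gives a finitely supported $\mu$ with $\mathcal J(\mu)\le G+4\eta$.

Put $x_l=\sigma_lz_l\to s'$ and $n_l=\lceil\sigma_l^{-2}\rceil$. For each atom $y$ of $\mu$ there are $s_l(y)\in S$ with $\sqrt{n_l}(s_l(y)-x_l)\to y$.

*Step 2: the limit experiment.* Write $P'=(1+\gamma)P_0$. The space $\mathcal T=\mathcal H/(1+\gamma)$ is dense in $L_0^2(P')$. Each $a\in\mathcal T$ is the score of a coordinate direction $(y,z)$, where $y=\mathbb E[\widetilde Ma]$. When $y$ is an atom of $\mu$, put
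$$P_l=P_{x_l,w'},\qquad P_{l,a}=P_{s_l(y),\,w'+z/\sqrt{n_l}}.$$
Continuous differentiability gives $\sqrt{n_l}(dP_{l,a}/dP_l-1)\to a$ uniformly and $\sqrt{n_l}(\theta_{P_{l,a}}-\theta_{P_l})\to\mathbb E[\mathrm{IF}\,a]$. For finitely many $a$, the sample likelihood ratios therefore converge jointly in law to $e^{\mathbb G(a)-\mathbb Ea^2/2}$, where $\mathbb G$ is the isonormal Gaussian process on $L^2(P')$.

For a finitely supported prior $\nu$ on such scores, we claim that
$$\liminf_l\sum_a\nu(a)\,n_l\mathbb E_{P_{l,a}}R_{P_{l,a}}(\hat\theta_{n_l})\ge\mathbb E\min_u\sum_a\nu(a)e^{\mathbb G(a)-\mathbb Ea^2/2}\,\tfrac12\|u-\mathbb E[\mathrm{IF}\,a]\|_I^2.\tag{4}$$
Change measure to $P_l^{n_l}$ and minimize inside the expectation over decisions $\theta_{P_l}+u/\sqrt{n_l}$. By Assumption 1(ii), the scaled losses converge along convergent sequences of $u$, and diverge when $\|u\|\to\infty$. Skorokhod representation and Fatou's lemma give (4).

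*Step 3: choice of $\nu$.* Let $V=\mathrm{IF}-AB^{-1}\widetilde M$, with covariance $\Sigma_V$. First take $a=\widetilde M^\top B^{-1}y+V^\top t$, with $y\sim\mu$ and $t$ independent of $y$. The right side of (4) is then the Bayes risk for estimating $AB^{-1}y+\Sigma_Vt$ from independent observations $N(y,B)$ and $N(\Sigma_Vt,\Sigma_V)$.

The two Bayes risks add. By (1), the first is $\frac12\operatorname{tr}(IAB^{-1}A^\top)-\mathcal J(\mu)$. The second exceeds $\frac12\operatorname{tr}(I\Sigma_V)-\eta$ when the prior of $t$ is a fine finite discretization of a wide Gaussian. Their sum is at least $C_{EO}-G-5\eta$.

The right side of (4) is $L^2$-continuous in the atoms. By density and $B\succ0$, we can approximate each atom within $\mathcal T$ while keeping $\mathbb E[\widetilde Ma]$ fixed. Hence $\limsup_l\sum_a\nu(a)D_{n_l}(P_{l,a})\le G+6\eta$ for some admissible $\nu$. $\square$

### A.2 Proof of Theorem 1: Upper Bounds

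An invertible linear change of $M$ preserves gains, codimensions, $G$ and the $\lambda_i$. At a given distribution we may thus assume $B=\mathrm{Id}$ and $\frac12A^\top IA=\operatorname{diag}(\lambda_i)$. Then
$$\mathcal J=\sum_i\lambda_iJ_i,\qquad J_i(\mu)=\int(\partial_if)^2/f.$$
On $\mathbb R^j$ with standard Gaussian noise, write $J=\sum_iJ_i$, and let $J_*(F)$ be its minimum over priors on $\bar F$. This is the case $A=B=\mathrm{Id}$, $I=2\,\mathrm{Id}$. By Cauchy–Schwarz, Fisher information does not increase under convolution, marginalization or periodization. In particular, $J_i\le1$ for priors.

We also need bounded rules. Let $j\le2$ and $T\ge1$, and project the rule of Lemma 1 for $F$ onto $\mathbb B(0,T)$. This does not increase $\|W+g\|$ when $\|W\|\le T$, and otherwise leaves it at most $2\|W\|$. The resulting gain function $q=-2\operatorname{div}(g*\varphi)-\|g\|^2*\varphi$ satisfies
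$$q\ge J_*(F)-Ce^{-T^2/4}\text{ on }F,\qquad|q|+\|\nabla q\|\le CT^2,\qquad\int q\,d\mu\le J(\mu)\tag{5}$$
for all finite measures $\mu$.

**Lemma 5 (Covering).** *Let $E$ be a compact subset of a unit ball in $\mathbb R^j$, let $0<t<1$, and suppose $J_*(E/\sigma)\ge\tau$ for all $\sigma\in[t,1]$. In each case below, $E$ can be covered by $Ct^{\varepsilon-j}$ balls of radius $t$, with $C$ independent of $E$ and $t$.*

*(i) $\tau=\varepsilon$.*

*(ii) $j=1$ and $\tau=\tau_1(\varepsilon):=\kappa(\log2)^2\varepsilon^2\log(1/\varepsilon)$, where $\kappa>1$ and $\varepsilon<\varepsilon_0(\kappa)$.*

*(iii) $j=2$ and $\tau=\tau_2(\varepsilon):=C_0\,\varepsilon\log\log(1/\varepsilon)/\log(1/\varepsilon)$, where $C_0$ is a large absolute constant and $\varepsilon<\varepsilon_0$.*

*Proof of (i).* Let $Y$ be uniform on a maximal $t$-separated subset of $E$, of size $N$. Let $\mathsf h(\sigma)$ be the differential entropy of $Y+\sigma W$. De Bruijn's identity (Stam 1959) states that $\sigma\mathsf h'(\sigma)=J(\text{law of }Y/\sigma)$, which is at least $\varepsilon$.

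We have $\mathsf h(1)\le C$. The density of $Y+tW$ is at most $C/(Nt^j)$, so $\mathsf h(t)\ge\log(Nt^j)-C$. Integrating over $[t,1]$ gives $N\le Ct^{\varepsilon-j}$. $\square$

*Proof of (ii).* Choose $\eta\in(0,1)$ with $(1+2\eta)/(1-\eta)^2<\kappa$, and set
$$\rho=\frac{\varepsilon\log2}{1-\eta},\qquad a=\frac{2\pi}{\sqrt{(1+\eta)\log(1/\rho)}},\qquad L=\frac a\rho,\qquad b=\rho^{-\eta/8}.$$
For small $\varepsilon$, each $F=E/\sigma$ with $\sigma\in[t,1]$ satisfies
$$J_*(F)\ge(1+2\eta)\rho^2\log(1/\rho).\tag{6}$$
Split an arbitrary interval $Q$ of length $L$ into $N=\lceil\rho^{-4}\rceil$ equal closed cells. Let $O$ be the union of the cells that miss $F$.

*Step 1: either $|O|\ge ab$, or some interval of length $2b$ meets $O$ in measure at least $a$.*

Suppose not. Center $Q$ at $0$, put $L'=L-2b$, and let $\nu(z)=(2/L')\cos^2(\pi z/L')$ on $|z|\le L'/2$. Its Fisher information is $4\pi^2/L'^2$.

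Put $O_z=O\cap[z-b,z+b]$, and call $z$ *heavy* if $|O_z|\ge a/2$. Since $\int|O_z|\,dz=2b|O|$, the heavy points have measure at most $4b^2$. Set $a_z=a$ for heavy $z$ and $a_z=a/2$ otherwise. In both cases $|O_z|<a_z$, so some coset $\mathcal L_z$ of $a_z\mathbb Z$ misses $O_z$. The admissible shifts form an open set, so we can choose one measurably by taking the first admissible rational.

Let $\varphi_v$ be the $N(0,v)$ density, with $v$ fixed so that $\beta=v/(1+v)$ satisfies $\beta(1+\eta)=1+\eta/2$. Define
$$\mu_z=a_z\sum_{y\in\mathcal L_z}\varphi_v(y-z)\,\delta_y,\qquad\mu=\int\mu_z\,\nu(z)\,dz.$$
We have $\varphi_v(y-z)\varphi_1(x-y)=\varphi_{1+v}(x-z)\varphi_\beta(y-\beta x-(1-\beta)z)$. Poisson summation then gives
$$\mu_z*\varphi_1(x)=\varphi_{1+v}(x-z)(1+e_z(x)),\qquad|e_z|+|e_z'|\le\bar e_z:=Ca^{-1}e^{-2\pi^2\beta/a_z^2}.$$
Separating the heavy points from the others,
$$\int\bar e_z^{\,2}\,\nu(z)\,dz\le Ca^{-2}\big(b^2L^{-1}\rho^{1+\eta/2}+\rho^4\big)=o(\rho^2).$$

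Put $f=\mu*\varphi_1$ and $f_0=\nu*\varphi_{1+v}$. Then $f=(1+o(1))f_0$ uniformly, and
$$|f'-f_0'|(x)\le\int\bar e_z(1+|x-z|)\varphi_{1+v}(x-z)\nu(z)\,dz.$$
Cauchy–Schwarz gives $\int(f'-f_0')^2/f_0=o(\rho^2)$. As $\int f_0'^2/f_0\le4\pi^2/L'^2$, we obtain
$$J(\mu)\le(1+\eta+o(1))\rho^2\log(1/\rho).$$

The measure $\mu$ has mass $1+o(1)$. All but $o(\rho^3)$ of it lies in $Q\setminus O$, and hence within $\rho^3$ of $F$. Now (5), with $T^2=12\log(1/\rho)$, gives $J_*(F)\le(1+o(1))J(\mu)+O(\rho^3\log(1/\rho))$. This contradicts (6).

*Step 2: subdivision.* Rescale $Q$ to length one. We cover $F\cap Q$ by subintervals $Q_i$ with lengths in $[1/N,1-\rho]$ and $\sum_i|Q_i|^{1-\varepsilon}\le1$. Note that $N^\varepsilon=1+O(\rho\log(1/\rho))$.

In the first alternative of Step 1, use the cells that meet $F$. The sum is at most $(1-\rho b)N^\varepsilon\le1$.

In the second, a block of consecutive cells of length $w\le3b/L$ contains empty cells of total length at least $\rho$. Use the other cells of this block and the at most two intervals beside it. By concavity, the sum is at most
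$$2^\varepsilon(1-w)^{1-\varepsilon}+(w-\rho)N^\varepsilon=1+\varepsilon\log2-\rho+o(\rho)\le1.$$

Start from an interval of length $2$ containing $E$. Subdivide every interval $Q$ of length at least $Lt$, using $\sigma=|Q|/L$. If $Lt\le2$, the final intervals have lengths in $[Lt/N,Lt)$ and satisfy $\sum|Q|^{1-\varepsilon}\le2$. Their number is $O(t^{\varepsilon-1})$, as required. The case $Lt>2$ is trivial. $\square$

*Proof of (iii).* Put $T^2=8\log(1/\varepsilon)$, $\Omega^2=8\log\log(1/\varepsilon)$ and $h=c_0/\Omega$, for a small absolute constant $c_0\le1$.

*Step 1: a sampling inequality.* Let $F\subset\mathbb R^2$ be compact, and let $u:\mathbb R^2\to[0,1]$ be $1/T$-Lipschitz and vanish where $d_F\ge h$. We claim that
$$J_*(F)\int u^4\le C\int\Big(\|\nabla u\|^2+T^2e^{-\Omega^2/4}d_F\,u^4+e^{-T^2/4}u^4\Big).\tag{7}$$
Take $q$ from (5) and put $\bar q=q-J_*(F)+Ce^{-T^2/4}$, so that $\bar q\ge0$ on $F$. Let $\psi$ be a real Schwartz function with $\hat\psi=1$ on the unit ball. Put $\Psi(x)=\sup_{\mathbb B(x,1)}\|\nabla\psi\|$, and write $\psi_\Omega=\Omega^2\psi(\Omega\,\cdot)$ and likewise $\Psi_\Omega$.

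The Fourier transform of $\varphi-\varphi*\psi_\Omega$ is $e^{-\|\zeta\|^2/2}(1-\hat\psi(\zeta/\Omega))$. Each of its Schwartz seminorms is $O(e^{-\Omega^2/4})$. Hence $\|\nabla(\bar q-\bar q*\psi_\Omega)\|\le CT^2e^{-\Omega^2/4}$.

On $\mathbb B(x,h)$, the gradient of $\bar q*\psi_\Omega$ is at most $\Omega\,(|\bar q|*\Psi_\Omega)(x)$. Comparing $x$ with a nearest point of $F$ bounds the negative part:
$$\bar q^-\le c_0\,|\bar q|*\Psi_\Omega+CT^2e^{-\Omega^2/4}d_F\qquad\text{where }d_F\le h.$$
Next, $u(x+z)^4\le8u(x)^4+8|u(x+z)-u(x)|^4$, and
$$\int|u(x+z)-u(x)|^4dx\le T^{-2}\|z\|^4\int\|\nabla u\|^2.$$
Since $|\bar q|\le CT^2$, these give
$$\int u^4\,(|\bar q|*\Psi_\Omega)\le8\|\Psi\|_1\int u^4|\bar q|+C\int\|\nabla u\|^2.$$
Take $c_0\le1/(16\|\Psi\|_1)$. The identity $\bar q=|\bar q|-2\bar q^-$ yields
$$\int\bar qu^4\ge-C\int\|\nabla u\|^2-CT^2e^{-\Omega^2/4}\int d_Fu^4.$$
On the other hand, $\int qu^4\le J(u^4dx)\le16\int\|\nabla u\|^2$ by (5). This proves (7).

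*Step 2: volume decay.* Let $v(s)=|\{d_E\le s\}|$. We claim that
$$\int_{d_E\le s}d_E\ge\varepsilon s\,v(s)\qquad\text{for }s\in[2ht,2h].\tag{8}$$
Suppose this fails at $s=2h\sigma$. With $F=E/\sigma$ and $v_0=|\{d_F\le2h\}|$, we then have $\int_{d_F\le2h}d_F\le2\varepsilon hv_0$. Thus $|\{h/2\le d_F\le2h\}|\le4\varepsilon v_0$. So a maximal $h$-separated subset $X$ of $\{d_F=h\}$ has at most $C\varepsilon v_0h^{-2}$ points.

Let $\chi$ equal $0$ on $[0,\varepsilon^{-1/8}]$ and $1$ on $[\varepsilon^{-1/4},\infty)$, and be affine in the logarithm in between. Put $u=\mathbf 1_{\{d_F\le h\}}\chi(d_X)$. It vanishes near $\{d_F=h\}$, so it is $1/T$-Lipschitz for small $\varepsilon$. Moreover,
$$\int u^4\ge(1-4\varepsilon)v_0-\pi\varepsilon^{-1/2}\#X\ge\frac{v_0}2,\qquad\int\|\nabla u\|^2\le\frac{C\,\#X}{\log(1/\varepsilon)}.$$
Now (7) gives $J_*(F)\le C\varepsilon\Omega^2/\log(1/\varepsilon)$. This is a contradiction for large $C_0$, so (8) holds.

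Let $\Phi(s)=\int(s-d_E)_+$, so that $\Phi'=v$ almost everywhere. By (8), $s\Phi'-\Phi\ge\varepsilon\Phi$. Therefore $ht\,v(ht)\le\Phi(2ht)\le t^{1+\varepsilon}\Phi(2h)$. Hence $v(ht)=O(t^\varepsilon)$, and a volume comparison gives the covering. $\square$

*Completion of the upper bounds.* We first show that if $\operatorname{codim}(S,m_P)<\varepsilon$, then
$$G(P,S)\le\Lambda(\varepsilon),\qquad G(P,S)\le\lambda_1\tau_j(\varepsilon)+\sum_{i>j}\lambda_i.\tag{9}$$
The eigenvalues here are those at $P$. The second bound is for $1\le j\le\min\{2,k\}$ and small $\varepsilon$. We may assume $\lambda_1>0$.

Suppose $G$ exceeds one of the right sides, call it $\Delta$. For some $\eta,\delta>0$, the set $F=S_\delta/\delta$ then has $\mathcal J_*(F/\sigma)\ge\Delta+2\eta$ for all $\sigma\le1$. It suffices to cover $F$ by $O(t^{\varepsilon-k})$ balls of radius $O(t)$, since this contradicts the codimension.

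For the first bound, $0\le J_i\le1$ and $\sum_i\lambda_iJ_i>\Lambda(\varepsilon)$ force $J>\varepsilon$. Apply Lemma 5(i).

For the second, Lemma 2 gives rules whose gain functions are at least $\Delta+\eta$ on $F/\sigma$ and are $K'$-Lipschitz, uniformly in $\sigma$. Partition the last $k-j$ coordinates into cubes of diameter $\eta t/K'$. Only $O(t^{j-k})$ cubes are needed for $F$. Given a cube with center $z$, let $E\subset\mathbb R^j$ be the closure of the projection of the part of $F$ above it. For $\sigma\in[t,1]$, the gain function is at least $\Delta$ on $(E\times\{z\})/\sigma$. By (1),
$$\Delta\le\lambda_1J_*(E/\sigma)+\sum_{i>j}\lambda_i.$$
Lemma 5 covers each $E$ by $O(t^{\varepsilon-j})$ balls. This proves (9).

Now let a procedure have pointwise gain greater than $\Delta$ on a set $S$ with $\operatorname{codim}(S,m_{P_0})\le\varepsilon$. Shrink the chart of Lemma 4. Then for each $s\in S\cap\mathcal U$, the sets
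$$\mathcal W_{s,N}=\big\{w:\ n\mathbb E_{P_{s,w}}R_{P_{s,w}}(\hat\theta_n)\le C_{EO}(P_{s,w})-\Delta\ \text{ for all }n\ge N\big\}$$
cover $\mathcal W$. They are relatively closed by Fatou's lemma, because $R_{P_\gamma}(\theta)$ is a supremum of continuous affine functions of $\gamma$. By Baire's theorem, one of them contains a ball from a fixed countable base of $\mathcal W$.

Group the points $s$ by this $N$ and this ball. This writes $S\cap\mathcal U$ as a countable union of sets $S'$. By Lemma 4, each $s\in S'$ equals $m_P$ for some $P$ in the chart with $G(P,S')\ge\Delta$.

Let $\varepsilon'>\varepsilon$. Hausdorff dimension is countably stable, so some $S'$ has codimension less than $\varepsilon'$ at one of its points. Thus $\Delta$ obeys the bounds (9) at $\varepsilon'$, for some $P$ in the chart. Shrink the chart to $P_0$, use continuity of the eigenvalues, and let $\varepsilon'\downarrow\varepsilon$. The first bound gives the upper bounds in (a) and (d). The second, with $j=r$, gives those in (b) and (c), since $\kappa>1$ is arbitrary. $\square$

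### A.3 Proof of Theorem 1: Lower Bounds

Keep the coordinates of Appendix A.2 at $P_0$. By Lemma 3, it suffices to bound $G$ from below. For $S=m_{P_0}+\{0\}^j\times\mathbb R^{k-j}$, every prior has $J_1=\dots=J_j=1$. This gives equality in (a).

For (b)–(d), let $j=\min\{r,3\}$ and $S=m_{P_0}+(E-e)\times\mathbb R^{k-j}$, where $E\subset\mathbb R^j$ is self-similar and $e\in E$. Then $\operatorname{codim}(S,m_{P_0})\le j-\dim_HE$, and marginalization gives
$$G(P_0,S)\ge\lambda_j\liminf_{\sigma\downarrow0}J_*(E/\sigma).\tag{10}$$
We use Hutchinson's (1981) formula. If contracting similarities with ratios $r_i$ map the open unit cube to disjoint subsets of itself, their attractor has the dimension $\alpha$ that solves $\sum_ir_i^\alpha=1$.

**Lemma 6 (Effect of a Hole).** *Let $j\le3$. There are constants $\omega,C$, where $\omega$ may be any number above $\pi$ if $j=1$, with the following property. Let $\mu$ be a finite or locally finite periodic measure with no mass in $\{\|x\|<h\}$, where $h\le1$. Then $u=\sqrt{\mu*\varphi}$ satisfies*
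$$\Big(\int u\varphi\Big)^2\le Ce^{\omega^2/h^2}\mathcal E,\qquad\mathcal E:=\int(1+\|x\|)^{-4}\|\nabla u\|^2.$$
*For $j=1$, the same bound holds for $u(0)^2$.*

*Proof.* Take $\omega'<\omega$ such that the ball of radius $\omega'/2$ has first Dirichlet eigenvalue below one. For $j=1$ this means $\omega'>\pi$. By Plancherel, there is a real even Schwartz function $\beta$, with $\hat\beta$ supported in this ball, such that $\psi=(1-\|x\|^2)\beta^2$ has integral one.

Define $\hat K(\zeta)=\hat\psi(h\zeta)e^{\|\zeta\|^2/2}$, which is smooth and supported in $\|\zeta\|\le\omega'/h$. Then $\int K=1$ and
$$|K(x)|\le CN(1+\|x\|)^{-10},\qquad N=e^{\omega^2/(2h^2)}.$$
Also $K*\varphi=h^{-j}\psi(\cdot/h)$ is nonpositive outside the hole, so $\int Ku^2\le0$.

Let $\bar u$ be the average of $u$ on the unit ball. Poincaré's inequality gives $\int_{\mathbb B(0,t)}(u-\bar u)^2\le Ct^{j+6}\mathcal E$ for $t\ge1$. Summing over dyadic $t$ gives $\int(1+\|x\|)^{-10}(u-\bar u)^2\le C\mathcal E$. By Cauchy–Schwarz, the same holds with $u_0=\int u\varphi$ in place of $\bar u$. Expanding around $u_0$,
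$$0\ge\int Ku^2\ge u_0^2-CNu_0\sqrt{\mathcal E}-CN\mathcal E.$$
Hence $u_0^2\le CN^2\mathcal E$. For $j=1$ we also have $|u(0)-u_0|^2\le C\mathcal E$. $\square$

**Rank one.** Let $E$ be the Cantor set obtained by repeatedly deleting the open middle fraction $\rho$ of each interval. Its dimension is $\log2/\log(2/(1-\rho))$. This equals $1-\varepsilon$ for some $\rho=(1+o(1))\varepsilon\log2$.

Fix $\omega>\pi$ and $\eta\in(0,1)$. Put $h=\omega/\sqrt{(1-\eta)\log(1/\rho)}$ and $L=2h/\rho$. Stop the construction of $F=E/\sigma$ when the intervals first become shorter than $L$. All gaps made so far have length at least $2h$. So there are points $z_i$, $i\in\mathbb Z$, with $d_F(z_i)\ge h$ and $1\le z_{i+1}-z_i\le L+3$.

For a prior $\mu$ on $F$ and $u=\sqrt{\mu*\varphi}$, Lemma 6 gives $\sum_iu(z_i)^2\le C\rho^{\eta-1}\|u'\|_2^2$. Let $\tilde u$ interpolate $u$ linearly at the $z_i$. Then $\|\tilde u\|_2^2\le(L+3)\sum_iu(z_i)^2$, and Wirtinger's inequality gives $\|u-\tilde u\|_2\le(L+3)\|u'\|_2/\pi$. Since $\rho^{\eta-1}=o(L)$,
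$$1=\|u\|_2\le(1+o(1))\frac L\pi\|u'\|_2.$$
Therefore, uniformly in $\mu$ and $\sigma$,
$$J(\mu)=4\|u'\|_2^2\ge(1-o(1))(1-\eta)\frac{\pi^2}{\omega^2}\,\rho^2\log(1/\rho).$$
Use (10), and let $\eta\downarrow0$ and $\omega\downarrow\pi$. This proves (b).

**Higher rank.** Let $j\in\{2,3\}$, and let $m$ be the least integer with $2^{1-jm}\le\varepsilon$. Let $E\subset[0,1]^j$ consist of the points having a binary expansion, with digits in $\{0,1\}^j$, without $m$ consecutive zero vectors.

This set is self-similar, generated by the words $0^ia$ with $0\le i<m$ and $a\ne0$. Its dimension $\alpha$ satisfies
$$1=(2^j-1)\sum_{i=1}^m2^{-i\alpha}\ge2^{j-\alpha}(1-2^{-jm}).$$
Hence $j-\alpha\le2^{1-jm}\le\varepsilon$.

Take $h=1$ if $j=3$, and $h=\omega/\sqrt{\log m}$ if $j=2$. For every $i\ge0$, the set $2^iE$ misses $\mathbb Z^j+(0,2^{-m})^j$. So for small $\sigma$, a translate of $E/\sigma$ misses $L\mathbb Z^j+\{\|x\|<h\}$ for some $L\in[2^{m+1}h,2^{m+2}h]$.

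Periodize a prior $\mu$ on this translate. Let $u=\sum_\zeta c_\zeta e^{i\zeta\cdot x}$, with $\zeta\in(2\pi/L)\mathbb Z^j$, be the square root of its convolution with $\varphi$. Then
$$L^j\sum_\zeta|c_\zeta|^2=1,\qquad L^j\sum_\zeta\|\zeta\|^2|c_\zeta|^2\le J(\mu)/4.$$
By periodicity, $\mathcal E\le CJ(\mu)$. So Lemma 6 gives $u_0^2\le Ce^{\omega^2/h^2}J(\mu)$, where $u_0=\sum_\zeta c_\zeta e^{-\|\zeta\|^2/2}$. By Cauchy–Schwarz,
$$|u_0-c_0|^2\le J(\mu)\,L^{-j}\sum_{\zeta\ne0}\frac{e^{-\|\zeta\|^2}}{\|\zeta\|^2}\le C\,\Gamma_jJ(\mu),\qquad\Gamma_2=\log L,\quad\Gamma_3=1.$$
Consequently,
$$1\le L^jc_0^2+L^2J(\mu)\le CL^j\big(e^{\omega^2/h^2}+\Gamma_j\big)J(\mu).$$
For $j=3$ this gives $J(\mu)\ge c8^{-m}$. For $j=2$ it gives $J(\mu)\ge c4^{-m}(\log m)/m$. Since $2^{-jm}$ is within a constant factor of $\varepsilon$, (10) proves (c) and (d).

The last assertion of the theorem follows from (a)–(d) and the monotonicity of $\Delta^*$. $\square$

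## B. Proofs and Additional Details in Section 4

### B.1 Proof of Theorem 2

Lemma 3 gives the lower bound. Lemma 4 with $P'=P_0$ gives the upper bound. $\square$

### B.2 Proof of Corollary 1

Both sides are invariant under linear changes of $M$, so assume $B=\mathrm{Id}$. Let $V=\ker N^\top$, and let $\Pi$ be the orthogonal projection onto $V^\perp$. The set $S_\delta/\sigma$ lies in a translate of $V$. For small $\sigma$, it contains a translate of any given bounded subset of $V$. So $G$ is the infimum of $\mathcal J$ over compactly supported priors on $V$.

For such a prior, $f$ is the product of a standard Gaussian on $V^\perp$ and a density $f_V$ on $V$. Hence
$$\mathcal J(\mu)=\tfrac12\operatorname{tr}(IA\Pi A^\top)+\tfrac12\int_V\frac{\|A\nabla f_V\|_I^2}{f_V}.$$
The last term tends to zero along dilations of a compactly supported prior with finite Fisher information. $\square$
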